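\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}

\title{Importance per Unit Time Determines\\ the Optimal Time of Federated Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive pruning for federated learning (FL) keeps the parameters that maximize an importance score divided by the time of one round. We ask whether this principle minimizes the total time needed to find the pruned model. In our model, $s$ of $d$ parameters are relevant, and each client holds independent evidence about each parameter, with law $P$ if it is relevant and $Q$ otherwise. A round costs a fixed overhead plus a time per bit. For every pair $P\ll Q$, we determine the optimal time over all adaptive protocols in which each client participates once, up to a universal constant and an additive $O(s\log^2d)$ bits. It is the length of a shortest path whose edge costs are given by the best importance-to-time ratio, and a pruning protocol attains it. Unlimited interaction saves at most a factor $O(\log\log d)$. When no single client is likely to hold strong evidence, the myopic schedule is optimal up to a constant. In general it is not: there are instances on which it takes time of order $\log d$, while the optimum has order $\log^*d$.
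\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that stay on client devices~\cite{mcmahan}. Uploading from these devices is slow, and pruning the model is a common remedy. However, nobody knows in advance which parameters to keep. The evidence is spread over the clients, and collecting it takes the same resource that pruning is meant to save.

Jiang \emph{et al.}~\cite{prunefl} proposed a principle for this tradeoff in their method PruneFL. They model the time of a round as an overhead plus a term linear in the model size, score each parameter by its squared gradient, and keep the set with the largest total score per unit time. They prove that sorting solves this one-round problem, and they bound the gradient on the retained parameters. Their aim is a short total time, which these results do not address. This leaves the question: \emph{does maximizing importance per unit time minimize the total time needed to find the pruned model, or can some other use of the clients be much faster?}

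We answer it in a statistical model of mask discovery. The model isolates the search for the relevant parameters from the training of their values. It allows arbitrary noise laws, and competing protocols may send arbitrary messages. Our contributions are as follows.

\textbf{The optimal time.} We characterize the optimal time of sequential protocols up to a universal constant, apart from an additive cost of $O(s\log^2d)$ bits (Theorem~\ref{thm:main}). It is attained in stages. In each stage, clients prune their messages to the density that maximizes importance per unit time.

\textbf{The value of interaction.} Protocols that return to the same clients arbitrarily often gain at most a factor $O(\log\log d)$ (Theorem~\ref{thm:interactive}).

\textbf{When the myopic rule suffices.} Shrinking the model by a constant factor per stage, with no look-ahead, is optimal when individual clients hold weak evidence. With strong evidence it can lose a factor $\log d/\log^*d$ (Theorem~\ref{thm:myopic}).

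\section{Related Work}

\textbf{Pruning in federated learning.}
Methods that remove and regrow weights during training include~\cite{rigl} and, in FL, \cite{prunefl,feddst,fedtiny}. Other work chooses pruning ratios by optimizing a convergence bound together with latency~\cite{ren}. These works do not compare pruning with all possible protocols.

\textbf{Communication limits of sparse inference.}
For biased coins and one relevant coordinate, our problem is Shamir's hide-and-seek problem~\cite{shamir}. The closest general lower bound is the distributed data processing inequality of Braverman \emph{et al.}~\cite{bgmnw}. It assumes a bounded likelihood ratio and loses a factor of the order of that bound. As its authors note, it does not come with a protocol that solves the problem at a matching cost. Garg \emph{et al.}~\cite{garg} generalize it for use on planted structures. Acharya \emph{et al.}~\cite{acst} show that interaction helps in sparse mean estimation. Amiraz \emph{et al.}~\cite{amiraz} and Fonseca and Nadler~\cite{fonseca} show that local thresholding and voting can recover a support with sublinear communication.

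For a single binary test, Pensia \emph{et al.} prove that threshold quantizers are nearly optimal~\cite{pjl1} and determine the sample complexity with unequal errors~\cite{pjl2}. Kazemi \emph{et al.}~\cite{kpj} show that sequential interaction does not help such a test by more than a constant. Kazemi and Jog~\cite{kj} study the information complexity of the coin problem in the broadcast model. Our problem differs in that $d$ tests share each message, so the bits available to one parameter grow as others are discarded.

\textbf{Novelty of our work.}
To our knowledge, no earlier result characterizes the joint cost in clients and bits of this problem for arbitrary laws. Two steps are new: an inequality showing that pruning is as informative per unit time as any message (Lemma~\ref{lem:dominate}), and a rounding argument that extracts a pruning schedule from an arbitrary protocol (Lemma~\ref{lem:round}).

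We borrow several ideas. Measuring information under the null hypothesis is from~\cite{bgmnw}. Discarding coordinates in stages is from adaptive sensing~\cite{hcn,mn}, and correcting errors by backtracking is from~\cite{frpu}. Our messages use the rejection sampling of~\cite{hjmr} and an idealized Bloom filter~\cite{bloom}. The $\log^*d$ example is modeled on sparse set disjointness~\cite{hw,st}.

\textbf{Roadmap.} Section~\ref{sec:prelim} defines the model. Section~\ref{sec:staged} states the results, Section~\ref{sec:impl} gives the protocol, and Section~\ref{sec:examples} works out examples. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless marked, and $\log_+x:=\max\{0,\log x\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide \emph{universal} constants. Table~\ref{tab:notation} collects the notation.

\textbf{Clients.}
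There are $d$ parameters and an unknown relevant set $\cS\subseteq[d]$ with $|\cS|\le s$, where $s\ge1$ and $d\ge500s$. Client $n$ holds an observation $X_{nj}$ for each parameter $j$. The observations are independent, with
\[
X_{nj}\sim P\ \text{ if } j\in\cS,\qquad X_{nj}\sim Q\ \text{ otherwise.}
\]
The laws $P\ne Q$ are known, and our only assumption on them is that $L:=dP/dQ$ exists. For instance, if client $n$ has local risk $\frac12\|\mathbf w-\mathbf X_n\|^2$, then $-X_{nj}$ is its gradient at a pruned weight.

We append an independent uniform variable to each observation. This is only a private coin, and it lets us break ties and choose sets of any prescribed probability.

\textbf{Protocols.}
In each round, the server selects a client or stops. The selected client sends a message from a prefix-free code. The selection and the code may depend on all earlier messages, which everyone sees, and the message may be any function of these and of the client's data. Random coins are allowed. The numbers of clients and rounds are bounded, but the bounds may be arbitrarily large. A round takes time
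\[
c+t\cdot(\text{number of bits sent}),\qquad c\ge t>0.
\]
A protocol is \emph{sequential} if no client is selected twice, as is typical with a large population of devices.

\textbf{Model pruning.}
The server outputs a mask $\widehat\cS$. The protocol is \emph{valid} if, whenever $|\cS|\le s$,
\[
\Prob(j\in\widehat\cS)\ge\tfrac34\ \text{ for all } j\in\cS,\qquad \E|\widehat\cS|\le2s.
\]
Its \emph{time} is the largest expected total time over such $\cS$. Let $\OPT$ be the infimum of this time over valid protocols, and $\OPT_{\rm seq}$ the infimum over valid sequential protocols.

\begin{table}[t]
\caption{Main notation.}\label{tab:notation}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c||l}
\hline
Notation & Definition\\ \hline\hline
$c,\ t$ & overhead of a round, time per bit\\ \hline
$z$ & depth: about $de^{-z}$ irrelevant parameters remain\\ \hline
$\Lambda$ & target depth $\log(d/s)$\\ \hline
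$J$ & stride: depth gained in one stage\\ \hline
$\M,\ \alpha$ & values that a client reports, density $Q(\M)$\\ \hline
$\Delta_J,\ T_{z,J}$ & importance and time of one round\\ \hline
$\nu,\ \lambda$ & rounds per stage, cost per reported entry\\ \hline
$\tau(z,J),\ V$ & cost of a stage, cost of the best schedule\\ \hline
\end{tabular}
\end{table}

\section{Staged Pruning}\label{sec:staged}

We say that pruning is at \emph{depth} $z$ when about $de^{-z}$ irrelevant parameters remain. The target depth is $\Lambda:=\log(d/s)$. A stage with \emph{stride} $J\ge1$ moves from depth $z$ to depth $z+J$.

\subsection{One Stage}

\textbf{Importance.} The importance of an observation is $f_J(L)$, where
\begin{align}
f_J(\ell)&:=\sup_{u\le J}\,(\ell u-e^u+1)\nonumber\\
&=\begin{cases}\ell\log\ell-\ell+1,&\ell\le e^J,\\ J\ell-e^J+1,&\ell\ge e^J.\end{cases}\label{eq:f}
\end{align}
This is the integrand of relative entropy, clipped so that evidence beyond the needs of the stage earns nothing. In a smooth parametric model with a small weight $w$, we have $L\approx1-wg$, where $g$ is the gradient of the client's log-loss at weight zero. Then $f_J(L)\approx w^2g^2/2$, which is proportional to the squared-gradient score of~\cite{prunefl}. The proofs do not use this approximation.

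A \emph{pruning rule} is a set $\M$ of observation values: a client reports parameter $j$ when $X_{nj}\in\M$. Define
\[
\alpha:=Q(\M),\quad \Delta_J(\M):=\E_Q[f_J(L)\one_\M],\quad \nu:=\frac{J}{\Delta_J(\M)}.
\]
We only consider rules with $\Delta_J(\M)>0$. The stage will need about $\nu$ rounds.

\textbf{Time of one round.} Put
\begin{align}
\lambda&:=\min\{\log(e/\alpha),\ J+\log(2e\nu)\},\label{eq:lambda}\\
T_{z,J}(\M)&:=c+t\,de^{-z}\alpha\lambda.\nonumber
\end{align}
A client reports about $de^{-z}\alpha$ entries at about $\lambda$ bits each. The two terms in \eqref{eq:lambda} correspond to the two message formats of Section~\ref{sec:impl}.

\textbf{Optimization of the rule.} The cost of the stage is its stride divided by the best importance per unit time:
\begin{equation}
\Gamma(z,J):=\sup_\M\frac{\Delta_J(\M)}{T_{z,J}(\M)},\qquad \tau(z,J):=\frac{J}{\Gamma(z,J)}.\label{eq:tau}
\end{equation}
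Equivalently, $\tau(z,J)=\inf_\M\nu\,T_{z,J}(\M)$. For fixed $\alpha$, this product increases with $\nu$. The best rule of density $\alpha$ therefore keeps the most important values, and \eqref{eq:tau} is a search over one threshold.

\subsection{The Whole Schedule}

A \emph{schedule} is a sequence $0=z_0<z_1<\dots<z_k$ with strides $J_i:=z_i-z_{i-1}\ge1$. Define the shortest-path cost
\begin{equation}
V(x):=\inf_{\text{schedules with }z_k\ge x}\ \sum_{i=1}^k\tau(z_{i-1},J_i),\label{eq:V}
\end{equation}
and let $V:=V(\Lambda)$.

\begin{theorem}\label{thm:main}
For all $P,Q,c,t,d,s$ as in Section~\ref{sec:prelim},
\[
V\ \lesssim\ \OPT_{\rm seq}\ \lesssim\ V+t\,s\log^2d.
\]
Algorithm~\ref{alg} attains the upper bound with $O(V/c)$ clients.
\end{theorem}

The additive term is the time to send a list of $s$ indices $O(\log d)$ times. When it is at most of order $V$, no sequential method beats pruning by more than a constant. This covers sketching, joint coding of coordinates, and adaptive quantization.

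The theorem also determines the tradeoff between clients and bits. Suppose some valid sequential protocol uses $N$ clients and $B\ge N$ bits. Taking $c/t=B/N$ shows that Algorithm~\ref{alg} uses $O(N)$ clients and $O(B+s\log^2d)$ bits in expectation.

\textbf{Unlimited interaction.} A general protocol can question a client again after hearing from others. This helps very little.

\begin{theorem}\label{thm:interactive}
For all $P,Q,c,t,d,s$ as in Section~\ref{sec:prelim},
\[
\OPT\ \gtrsim\sup_{4\le J\le\log(d/(8s))}\tau(2J,J)\ \gtrsim\ \frac{V}{\log\log(d/s)}.
\]
This holds even if $c$ is charged only the first time that a client is selected.
\end{theorem}

\textbf{The myopic schedule.} The counterpart of PruneFL in our model always uses stride one and re-optimizes the ratio as the model shrinks. Its cost is
\[
G:=\sum_{k=0}^{\lceil\Lambda\rceil-1}\frac1{\Gamma(k,1)}.
\]

\begin{theorem}\label{thm:myopic}
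We always have $V\le G\le(\Lambda+1)V$. Moreover:
\begin{enumerate}
\item[(a)] If $J_0\ge1$ and $P(L>e^{J_0})\le c/(4V)$, then $G\lesssim J_0V$.
\item[(b)] Let $Q=\mathrm{Bern}(d^{-1/2})$, $P=\mathrm{Bern}(1)$, $c=t\sqrt d$ and $s=1$. Then $\OPT_{\rm seq}\asymp V\asymp c\log^*d$, where $\log^*$ is the iterated logarithm. In contrast, $G\asymp c\log d$, and every schedule with equal strides costs $\gtrsim c\sqrt{\log d}$.
\end{enumerate}
\end{theorem}

The condition in (a) says that, among the roughly $V/c$ clients that an optimal protocol has time to contact, none is likely to have a likelihood ratio above $e^{J_0}$ for a given relevant parameter.

\section{Implementation}\label{sec:impl}

\subsection{Message Formats}
Fix a stride $J$ and a rule $\M$, and write $\Delta:=\Delta_J(\M)$ and $q:=e^{-J}/(2\nu)$. We define a channel $K$ from observations to a finite alphabet, and a reference law $R$ on that alphabet.

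\textbf{Exact mask ($\alpha\ge q$).} The output is $0$ if the observation is outside $\M$ or if $f_J(L)<\Delta/(2\alpha)$. Otherwise, it is $\star$ if $L\ge e^J$. In the remaining case it is the pair
\[
\big(\operatorname{sign}(L-1),\ m\big),\qquad m:=\lfloor\log_2(2\alpha f_J(L)/\Delta)\rfloor.
\]
Set $R(\star)=\alpha/4$ and $R(\pm,m)=\alpha2^{-m}/16$. The remaining mass, which is at least $1-\alpha/2$, goes to $0$.

\textbf{Mask with false positives ($\alpha<q$).} The output is $1$ on $\M$ and a $\mathrm{Bern}(q)$ bit off $\M$. Set $R=\mathrm{Bern}(q)$.

\textbf{Encoding.} We use the rejection sampling lemma of Harsha \emph{et al.}~\cite{hjmr}. Let $R'$ be a public law on a finite set, and let the sender hold a law $K'\ll R'$. With public coins, one prefix-free message of expected length $O(1+\mathrm{KL}(K'\|R'))$ gives the receiver an exact sample from $K'$. We apply this once per round, to the product of the channels of all active parameters.

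\subsection{The Protocol}
Let $K_i,R_i,\nu_i$ belong to stage $i$, and put $N_i:=\lceil C_1\nu_i\rceil$ for a large universal constant $C_1$. In Algorithm~\ref{alg}, each parameter moves through the stages at its own pace. A parameter that fails a test moves back one stage, which keeps errors from accumulating over the stages.

\begin{algorithm}[t]
\caption{Staged pruning}\label{alg}
\KwIn{strides $J_1,\dots,J_k$ and a rule for each stage}
Put every parameter in stage $1$\;
\For{$20\sum_iN_i$ rounds}{
Select a new client $n$\;
For each $j$ in a stage $i\in\{1,\dots,k\}$, the client sends a sample of $K_i(\cdot\mid X_{nj})$, all in one message\;
\For{each $j$ that has collected $N_i$ symbols in its current visit to stage $i$}{
Multiply their likelihood ratios under $PK_i$ versus $QK_i$\;
Move $j$ to stage $i+1$ if the product is at least $4e^{J_i}$, and to stage $i-1$ otherwise\;
}
}
\Return the parameters in stage $k+1$\;
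\end{algorithm}

\section{Examples}\label{sec:examples}

If $L\le e$, then $f_J(L)=f_1(L)\le1$ and $\lambda=\log(e/\alpha)$. Hence $\tau(z,J)=J\tau(z,1)$ and $V\asymp G$.

\textbf{Dense weak evidence.} Let $Q=\mathrm{Bern}(\frac12)$ and $P=\mathrm{Bern}(\frac12+\epsilon)$ with $\epsilon\le\frac14$. Every rule has $\Delta_1\asymp\alpha\epsilon^2$, so density one is optimal up to a constant. This gives $V\asymp(c\Lambda+td)/\epsilon^2$, in line with~\cite{shamir,bgmnw,acst}.

\textbf{Rare features.} Let $Q=\mathrm{Bern}(p)$ and $P=\mathrm{Bern}(2p)$ with $p\le\frac14$. The best rule of density $\alpha$ has $\Delta_1\asymp\min\{\alpha,p\}$, so we can take $\alpha=p$. This gives $V\asymp c\Lambda/p+td\log(1/p)$.

In both examples, the two endpoints of the supremum in Theorem~\ref{thm:interactive} give $\OPT\gtrsim V$, with no $\log\log$ loss.

\section{Conclusion}

Importance per unit time sets the cost of each stage of federated pruning, and a shortest path through these costs is the optimal total time. The myopic schedule suffices unless single clients can hold strong evidence.

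The results concern mask discovery with independent coordinates and known laws. They do not bound the training time of a deep network. Local computation and downlink are not charged, although broadcasting every message at the same rate would only double the time. The $\log\log$ gap for fully interactive protocols remains open, as do dependent coordinates.

\clearpage
\onecolumn
\appendix

\subsection{Elementary Properties}

The function $f_J$ is nonnegative and convex, with $f_J(1)=f_J'(1)=0$ and $f_J''(\ell)=\ell^{-1}\one\{\ell<e^J\}$. As a function of $J\ge0$, $f_J(\ell)$ is nonnegative, nondecreasing and concave, so $f_J(\ell)/J$ is nonincreasing. From \eqref{eq:f}, for $J\ge1$,
\begin{equation}
f_J(\ell)\le\one\{\ell<1\}+\ell\min\{\log_+\ell,J\}\quad(\ell\ge0),\qquad
f_J(\ell)\gtrsim\ell\min\{\log\ell,J\}\quad(\ell\ge2).\label{eq:fbounds}
\end{equation}
In particular, $\Delta_J(\M)\le\alpha+JP(\M)\le2J$, so $\nu\ge\frac12$ and $\log(2e\nu)\ge1$.

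For laws $P'\ll Q'$ with ratio $\ell$, let $D_J(P'\|Q'):=\E_{Q'}f_J(\ell)$. The supremum in \eqref{eq:f} is attained at $u=\min\{\log\ell,J\}$, and $\E_{Q'}e^u\le1$. Hence
\begin{equation}
\E_{P'}\min\{\log\ell,J\}\le D_J(P'\|Q').\label{eq:drift}
\end{equation}

\begin{lemma}\label{lem:basic}
The cost $\tau(z,J)$ is at least $c/2$, nonincreasing in $z$, and nondecreasing in $J$. For $x\ge0$, we have $\tau(z,J)\le e^x\tau(z+x,J)$. For $J\ge J'\ge1$,
\begin{equation}
\frac1{\tau(z,J)}\le\frac{J'}{J\,\tau(z,J')}+\frac{P(L>e^{J'})}{c}.\label{eq:divide}
\end{equation}
\end{lemma}
\begin{proof}
For a fixed rule, $\nu$ and $\lambda$ are nondecreasing in $J$. This and $\nu\ge\frac12$ give the first claims. The functions $f_J$ and $f_{J'}$ agree on $[0,e^{J'}]$, so \eqref{eq:fbounds} gives $\Delta_J(\M)\le\Delta_{J'}(\M)+JP(L>e^{J'})$. Divide by $JT_{z,J}(\M)$ and use $T_{z,J}(\M)\ge T_{z,J'}(\M)\ge c$.
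\end{proof}

Starting a sequence of stages at a greater depth never increases its cost. We use this whenever we concatenate sequences. In particular, $V(x+y)\le V(x)+V(y)$.

\subsection{Pruning Dominates Every Message}

\begin{lemma}\label{lem:dominate}
Let $K$ be any channel from observations to a countable set, and let $I$ be the mutual information between its input and output when the input has law $Q$. For all $z$ and all $J\ge1$,
\[
D_J(PK\|QK)\lesssim\Gamma(z,J)\,\big(c+t\,de^{-z}I\big).
\]
\end{lemma}

\begin{proof}
All expectations are under $Q$. Put $a:=\Gamma(z,J)c$ and $b:=\Gamma(z,J)\,t\,de^{-z}$. Every rule satisfies $\Delta_J(\M)\le a+b\alpha\lambda$, and we must show that $D_J(PK\|QK)\lesssim a+bI$.

Let $\Psi(x):=f_J(1+|x|)$. This function is even and convex, and
\[
\Psi(x)\asymp\min\{x^2,\ |x|\log(e+|x|),\ |x|J\},\qquad \Psi(x)\le f_J(1+x)\lesssim\Psi(x)\quad(x\ge-1).
\]
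In particular, $\Psi(x+y)\lesssim\Psi(x)+\Psi(y)$.

\emph{Step 1: remove the most important values.} Define the continuous increasing function
\[
\eta(u):=u\min\{2+\log(1/u),\ J+2+\log_+(1/(bu))\},\qquad 0<u\le1.
\]
Every rule satisfies $\Delta_J(\M)\le a+b\eta(\alpha)$. For the first entry of the minimum, this follows from $\lambda\le\log(e/\alpha)$. For the second, either $\Delta_J(\M)<b\alpha J$, or else $\nu\le1/(b\alpha)$ and we use $\lambda\le J+\log(2e\nu)$.

Let $U$ be a function of the observation that is uniform on $(0,1)$ under $Q$ and such that $f_J(L)$ is nonincreasing in $U$. Choose $u_0$ with $b\eta(u_0)=a$, or take $u_0=1$ if $b\eta(1)\le a$. The set $\M_0:=\{U\le u_0\}$ has $\Delta_J(\M_0)\le2a$. At $U=u>u_0$, monotonicity gives $f_J(L)\le(a+b\eta(u))/u\le2b\eta(u)/u$. Thus $g:=(L-1)\one_{\M_0^c}$ satisfies
\begin{equation}
\Psi(g)\le2b\min\{2+E_1,\ J+2+E_b\},\qquad\text{where } E_\beta:=\log_+\frac1{\beta U}.\label{eq:tail}
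\end{equation}

\emph{Step 2: bound the effect of the other values.} Let $h$ be a bounded probability density with respect to $Q$. Put $\kappa:=\E[h\log h]$ and $w:=\E[(h-1)g]$. We claim that
\begin{equation}
\Psi(w)\lesssim b\kappa.\label{eq:transport}
\end{equation}

Suppose first that $\kappa\ge1$. The variational formula for relative entropy gives $\E[hE_1]\le2(\kappa+\log\E U^{-1/2})\lesssim\kappa$. By Jensen's inequality and \eqref{eq:tail}, $\Psi(w)\lesssim\E[h\Psi(g)]+\E\Psi(g)\lesssim b\kappa$.

The case $\kappa=0$ is trivial, so let $0<\kappa<1$. Write $\phi(h):=h\log h-h+1$, so that $\E\phi(h)=\kappa$. Young's inequality gives $x|h-1|\le\phi(h)+x^2e^x/2$ for $x\ge0$. For $\beta\ge1$, take $x=\theta E_\beta$ with $\theta:=\min\{\frac12,\sqrt{\beta\kappa}\}$. Since $\E[E_\beta^2e^{E_\beta/2}]=16/\beta$, we obtain a weighted Pinsker inequality in the style of~\cite{bv}:
\begin{equation}
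\E\big[|h-1|E_\beta\big]\le\frac\kappa\theta+\frac{8\theta}\beta\lesssim\kappa+\sqrt{\kappa/\beta}.\label{eq:pinsker}
\end{equation}

If $b\le1$, then $|g|\lesssim\sqrt{\Psi(g)}+\Psi(g)\lesssim\sqrt b\,(1+E_1)$. Pinsker's inequality and \eqref{eq:pinsker} give $|w|\lesssim\sqrt{b\kappa}$, and \eqref{eq:transport} follows.

If $b>1$, put $J':=\min\{J,\log(e+b)\}$. Since $E_1\le\log b+E_b$, \eqref{eq:tail} gives $\Psi(g)\lesssim b(J'+E_b)$. Also, $\Psi(x)\gtrsim J'|x|$ for $|x|\ge b$. We can therefore write $|g|=g_1+g_2$ with $0\le g_1\lesssim b$ and $0\le g_2\lesssim bE_b/J'$. Let $w_i:=\E[|h-1|g_i]$, so that $|w|\le w_1+w_2$.

We have $\E g_1\le\E|L-1|\le2$. Jensen's inequality for the sub-probability measure $\frac12g_1\,dQ$, together with $\Psi(h-1)\le\phi(h)$, gives
\[
\Psi(w_1/2)\le\tfrac12\E[g_1\Psi(h-1)]\lesssim b\kappa.
\]
By \eqref{eq:pinsker}, $J'w_2\lesssim b\kappa+\sqrt{b\kappa}$. If $b\kappa\le1$, then $\Psi(w_2)\lesssim w_2^2\lesssim b\kappa$. If $b\kappa>1$, then $w_2\lesssim b$, so $\Psi(w_2)\lesssim J'w_2\lesssim b\kappa$. This proves \eqref{eq:transport}.

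\emph{Step 3: sum over outputs.} For each output $v$ with $QK(v)>0$, let $h_v:=K(v\mid\cdot)/QK(v)$, and define $w_v$ and $\kappa_v$ from $h_v$. Since $\E g=-\E[(L-1)\one_{\M_0}]$,
\[
\frac{PK(v)}{QK(v)}-1=\E[h_v(L-1)\one_{\M_0}]-\E[(L-1)\one_{\M_0}]+w_v.
\]
Apply $\Psi$ to each term and average over $v\sim QK$. By Jensen's inequality, each of the first two terms contributes at most $\Delta_J(\M_0)\le2a$. The third contributes $O(bI)$, because the average of $\kappa_v$ is $I$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:format}
Let $K,R$ be as in Section~\ref{sec:impl}, and let $\gamma(x):=\mathrm{KL}(K(\cdot\mid x)\|R)$. Then
\[
D_J(PK\|QK)\gtrsim\Delta,\qquad \E_Q\gamma\lesssim\alpha\lambda,\qquad \E_P\gamma\lesssim\alpha\lambda+\Delta\,(J+\log(2e\nu)).
\]
\end{lemma}
\begin{proof}
Suppose $\alpha\ge q$, so that $\lambda=\log(e/\alpha)$. The values of $\M$ mapped to $0$ carry importance at most $\Delta/2$. The likelihood ratio of a symbol is the $Q$-average of $L$ over its preimage. For a symbol $(\pm,m)$, these values of $L$ lie in an interval on which $f_J$ varies by a factor of at most two. For $\star$, they lie where $f_J$ is affine. Hence $D_J(PK\|QK)\ge\Delta/4$.

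The symbol $0$ has $\gamma\le\alpha$. Any other symbol has $\gamma\le\log(16\cdot2^m/\alpha)$, where we set $m=0$ for $\star$. Since $m\le2\alpha f_J(L)/\Delta$, we get $\E_Q\gamma\lesssim\alpha\log(e/\alpha)$. Also, $2^m\le2\alpha\nu e^J$, so $\gamma\lesssim J+\log(2e\nu)$ everywhere.

Suppose $\alpha<q$. Then $\gamma=\one_\M\log(1/q)\le\lambda\one_\M$ and $\lambda=J+\log(2e\nu)$. From $J/\nu\le\alpha+JP(\M)$ we get $PK(1)\ge P(\M)\ge0.8/\nu$, whereas $QK(1)\le2q=e^{-J}/\nu$. The symbol $1$ thus has likelihood ratio at least $0.8e^J>2$. By \eqref{eq:fbounds}, it contributes $\gtrsim J/\nu=\Delta$ to $D_J$.

In both formats, $\gamma\le\alpha$ off $\M$ and $\gamma\lesssim J+\log(2e\nu)$ on $\M$. The event $\{L\le2\}$ contributes at most $2\E_Q\gamma$ to $\E_P\gamma$. Finally, $P(\M\cap\{L>2\})\lesssim\Delta$ by \eqref{eq:fbounds}. These facts give the last bound.
\end{proof}

Choose a schedule and rules with $\sum_i\nu_iT_{z_{i-1},J_i}(\M_i)\le2V$. By monotonicity in $J$, we may assume $z_{k-1}<\Lambda\le z_k\le\Lambda+1$.

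\emph{One test.} By Markov's inequality, an irrelevant parameter passes test $i$ with probability at most $e^{-J_i}/4$. For a relevant parameter we use a skewed Hellinger affinity, as in~\cite{pjl2}. Drop the index $i$, and put $\theta:=1/(2J)$ and $F(\ell):=(1-\theta)\ell+\theta-\ell^{1-\theta}$. Then $F(1)=F'(1)=0$ and $F''\ge f_J''/(8J)$, so $F\ge f_J/(8J)$. The likelihood ratio $\ell$ of one symbol therefore satisfies
\[
\E_{PK}\ell^{-\theta}=1-\E_{QK}F(\ell)\le\exp\big(-D_J(PK\|QK)/(8J)\big).
\]
The test fails with probability at most $(4e^J)^\theta(\E_{PK}\ell^{-\theta})^{\lceil C_1\nu\rceil}$. We have $(4e^J)^\theta\le2\sqrt e$ and $D_J\gtrsim J/\nu$, so this is at most $\frac1{10}$ for a large universal $C_1$.

\emph{Visits.} Ignore the limit on rounds for now, and let $v_i$ be the expected number of visits of a parameter to stage $i$.

For an irrelevant parameter, let $u_i$ be the expected number of moves from $i$ to $i+1$, with $u_0:=1$. There are no more moves from $i$ to $i-1$ than from $i-1$ to $i$, counting the start as one such move. Hence $\frac34v_i\le u_{i-1}$ and $u_i\le v_ie^{-J_i}/4\le u_{i-1}e^{-J_i}$. It follows that $v_i\le\frac43e^{-z_{i-1}}$, and that the parameter is accepted with probability at most $e^{-\Lambda}$. Thus $\E|\widehat\cS|\le2s$.

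For a relevant parameter, the moves from $i$ to $i+1$ exceed those from $i+1$ to $i$ by at most one. Hence $0.9v_i\le1+0.1v_{i+1}$ with $v_{k+1}:=0$, and so $v_i\le\frac54$. The parameter reaches stage $0$ with probability at most $0.1v_1\le\frac18$. It is still active after $20\sum_iN_i$ rounds with probability at most $\frac1{16}$. The protocol is therefore valid.

\emph{Time.} There are $O(\sum_i\nu_i)=O(V/c)$ rounds. Relative entropy is additive over the product of channels. By Lemma~\ref{lem:format} and $c\ge t$, the expected time is at most a constant times
\[
\sum_i\nu_i\big(c+t(de^{-z_{i-1}}+s)\alpha_i\lambda_i\big)+ts\sum_iJ_i\big(J_i+\log(2e\nu_i)\big).
\]
The first sum is $O(V)$ because $s\le de^{-z_{i-1}}$. In the second, use $\sum_iJ_i\le\Lambda+1$, $\log(2e\nu_i)\le\log(2ed)+\nu_i/d$ and $s(\Lambda+1)\le d$. It is then $O(ts\log^2d+t\max_i\nu_i)$, and $t\max_i\nu_i\le2V$. \hfill$\square$

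\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

Fix a valid protocol with time $\mathsf T$, and make all its coins public. This changes neither its time nor its output. The subscripts $j$ and $\emptyset$ refer to $\cS=\{j\}$ and $\cS=\emptyset$. For each $j$, let $Z_r$ be the log-likelihood ratio of the first $r$ messages under $\Prob_j$ versus $\Prob_\emptyset$, given the coins. Let $\Lambda':=\log(d/(8s))\ge4$. We have
\begin{equation}
\E_j\big[\min_{r\ge0}Z_r\big]\ge-1,\qquad \frac1d\sum_j\Prob_j\big(\max_rZ_r\ge\Lambda'\big)\ge\frac12.\label{eq:evidence}
\end{equation}
The first bound holds because $e^{-Z_r}$ is a nonnegative supermartingale under $\Prob_j$, so $\Prob_j(\min_rZ_r\le-x)\le e^{-x}$. For the second, $\Prob_j(j\in\widehat\cS,\ \max_rZ_r<\Lambda')\le e^{\Lambda'}\Prob_\emptyset(j\in\widehat\cS)$. The right side averages to at most $\frac14$, whereas $\Prob_j(j\in\widehat\cS)\ge\frac34$. Neither bound requires the protocol to be sequential.

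Let $H:=\lfloor\log_2\Lambda'\rfloor\ge2$. We first show that a sequential protocol yields a fractional schedule, and then round it.

\begin{lemma}\label{lem:cover}
If the protocol is sequential, there are weights $\omega_2,\dots,\omega_H\ge0$ with $\sum_i\omega_i\lesssim\mathsf T$ and
\begin{equation}
\sum_{i=2}^k\frac{\omega_i}{\tau(2^i,2^k)}\ge1\qquad(2\le k\le H).\label{eq:cover}
\end{equation}
\end{lemma}
\begin{proof}
Given the past, the message of round $r$ is the output of a channel $K_{rj}$ applied to the new client's $j$th observation, with its other observations drawn from $Q$. Let $I_{rj}$ be the information of this channel under $Q$. By independence of the coordinates, $\sum_jI_{rj}$ is at most the conditional entropy of the message under $\Prob_\emptyset$, and hence at most its conditional expected length. Charge the round $\chi_{rj}:=c+t\,de^{-Z_{r-1}}I_{rj}$. A change of measure gives
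\[
\frac1d\sum_j\E_j\sum_r\chi_{rj}\le\mathsf T+t\,\E_\emptyset\sum_{r,j}I_{rj}\le2\mathsf T.
\]
The \emph{level} of round $r$ for parameter $j$ is the least $i\ge2$ with $Z_{r-1}<2^i$. Let $\widetilde\omega_i$ be the part of the left side that comes from level $i$.

Fix $J=2^k$ and put $\xi_r:=Z_r-Z_{r-1}$. Stop at the first round with $Z_r\ge J$ or $\xi_r>J$. Let $Y$ be the sum of $\min\{\xi_r,J\}$ up to and including that round, or over all rounds if there is none. Only the last term can be clipped, so $Y\ge J\one\{\text{stop}\}+\min_rZ_r$. By \eqref{eq:evidence}, the average of $\E_jY$ is at least $J/2-1\ge J/4$.

Every round counted in $Y$ has some level $i\le k$. Apply \eqref{eq:drift} and Lemma~\ref{lem:dominate} with $z=2^i$. The conditional mean of the round's term is $\lesssim J\chi_{rj}/\tau(2^i,J)$. Therefore $\sum_{i\le k}\widetilde\omega_i/\tau(2^i,2^k)\gtrsim1$, and scaling the weights by a universal constant proves the lemma.
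\end{proof}

For a time budget $B\ge c$, let $\A_B$ be a set of largest values of $L$ with $P(\A_B)=c/(4B)$. Choose $J_B\in\mathbb R$ so that $L\ge e^{J_B}$ on $\A_B$ and $L\le e^{J_B}$ off it, and put $\rho_B:=Q(\A_B)/P(\A_B)$. The $Q$-average of $L$ on $\A_B$ is $1/\rho_B$, so $\rho_B\le\min\{1,e^{-J_B}\}$. By the Neyman--Pearson lemma, the least $Q$-mass at a given $P$-mass is a convex function that vanishes at zero. Hence
\begin{equation}
Q(\M)\ge\rho_BP(\M)\qquad\text{whenever } P(\M)\ge P(\A_B).\label{eq:np}
\end{equation}

\begin{lemma}\label{lem:bits}
For every stride $J$ and every rule with $\nu\le B/c$, we have $\nu\alpha\lambda\ge\frac18\rho_B\,(J+\log(2e\nu))$.
\end{lemma}
\begin{proof}
By \eqref{eq:fbounds},
\[
J/\nu=\Delta_J(\M)\le\alpha+JP(\A_B)+\min\{J,\log(e/\rho_B)\}\,P(\M),\qquad P(\A_B)\le1/(4\nu).
\]
If $\alpha\ge J/(4\nu)$, set $\rho:=1$ and $x:=J$. Otherwise, set $\rho:=\rho_B$ and $x:=\max\{1,J/\log(e/\rho_B)\}$. In the second case $P(\M)\ge x/(4\nu)\ge P(\A_B)$, so \eqref{eq:np} applies. In both cases,
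\[
\alpha\ge\frac{\rho x}{4\nu},\qquad \rho_B\le\rho\le1,\qquad 1\le x\le4\nu,\qquad x\log(e/\rho)\ge J.
\]
If $\lambda=J+\log(2e\nu)$, the claim is immediate. Otherwise, since $\alpha\log(e/\alpha)$ increases on $(0,1]$,
\[
\nu\alpha\lambda\ge\frac\rho4\,x\log\frac{4e\nu}{\rho x}\ge\frac{\rho_B}4\max\{J,\log(4e\nu)\}.
\]
The last step uses $x\le4\nu$ and the fact that $x\log(4e\nu/x)$ increases on $[1,4\nu]$.
\end{proof}

The next lemma rounds the weights on a range of depths that is at most exponentially long.

\begin{lemma}\label{lem:segment}
Let $2\le k_0\le k_1$ and $\zeta:=2^{k_0}$. Suppose that nonnegative weights $\omega_i'$ have sum $B/4$ and satisfy
\[
\sum_{i=2}^k\frac{\omega_i'}{\tau(2^i,2^k)}\ge\frac12\qquad(k_0\le k\le k_1).
\]
Then $B\ge c$. If also $2^{k_1}\le e^{2\zeta}+16B/(td\rho_B)$, then some sequence of stages of total cost $O(B)$ leads from depth $\zeta$ to depth at least $2^{k_1}$.
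\end{lemma}
\begin{proof}
The constraint for $k_0$ gives $c/2\le\tau(\zeta,\zeta)\le B/2$. Put $N:=B/c\ge1$. Choose a rule $\M$ for stride $\zeta$ with $\nu T_{\zeta,\zeta}(\M)\le B$. Then $\nu\le N$, and Lemma~\ref{lem:bits} gives
\begin{equation}
t\,de^{-\zeta}\rho_B\log(2e\nu)\lesssim B.\label{eq:afford}
\end{equation}

\emph{Step 1: make bits cheap.} Use $\M$ with stride $\zeta$ for $2+\lceil N/\nu\rceil$ stages. The overheads total at most $c\nu(3+N/\nu)\le4B$. The bit costs decrease geometrically and total $O(B)$. We reach a depth $z\ge3\zeta+N/\nu$.

\emph{Step 2: use the strongest evidence.} If $J_B\ge1$, use the rule $\A_B$ twice, with stride $J:=\min\{J_B,2^{k_1}\}$. By \eqref{eq:fbounds}, $\Delta_J(\A_B)\asymp J/N$, and the density is $\rho_B/(4N)$. The cost is at most a constant times
\[
B+t\,de^{-z}\rho_B\big(J+\log(2eN)\big).
\]
This is $O(B)$ by \eqref{eq:afford}, the assumed bound on $2^{k_1}$, and $\log(2eN)\le e^{N/\nu}\log(2e\nu)$. If $J_B\ge2^{k_1}$, we are done.

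\emph{Step 3: finish with equal strides.} Put $J':=\max\{J_B,1\}$, and let $k_*$ be the least $k\ge k_0$ with $2^k\ge J'$. The current depth is at least $\max\{\zeta,2J'\}\ge2^{k_*}$. Let $y_i:=\tau(2^i,J')/J'$ for $i\le k_1$, and $y_{k_1+1}:=0$. This sequence is nonincreasing. Since $P(L>e^{J'})\le c/(4B)$, inequality \eqref{eq:divide} and the constraints give
\[
\sum_{i=2}^k\frac{\omega_i'}{y_i}\ge2^k\Big(\frac12-\frac1{16}\Big)\ge2^{k-2}\qquad(k_*\le k\le k_1).
\]
Summation by parts yields
\[
\sum_{k=k_*}^{k_1}2^ky_k\le\sum_{k=k_*}^{k_1}2^{k+1}(y_k-y_{k+1})\le8\sum_{k=k_*}^{k_1}(y_k-y_{k+1})\sum_{i=2}^k\frac{\omega_i'}{y_i}\le8\sum_i\omega_i'=2B.
\]
Going from depth $2^k$ to depth $2^{k+1}$ takes at most $2^{k+1}/J'$ stages of stride $J'$, each of cost at most $J'y_k$. This step therefore costs at most $4B$.
\end{proof}

\begin{lemma}\label{lem:round}
If nonnegative weights satisfy \eqref{eq:cover}, then $V(2^H)\lesssim\sum_i\omega_i$.
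\end{lemma}
\begin{proof}
Let $B_0:=4\sum_i\omega_i$. The constraint for $k=2$ gives $\tau(4,4)\le B_0/4$. Hence $B_0\ge c$, and depth $4$ is reached at cost $\tau(0,4)\le e^4\tau(4,4)\lesssim B_0$.

Let $\zeta_0:=4$, let $\zeta_1$ be the least power of two that is at least $\max\{4,\,8B_0/(td\rho_{B_0})\}$, and let $\zeta_{l+1}:=4^{\zeta_l}$ for $l\ge1$. Lemma~\ref{lem:bits} shows that
\begin{equation}
\tau(z,J)<B_0\quad\Longrightarrow\quad J<\zeta_1e^z.\label{eq:nojump}
\end{equation}
We apply Lemma~\ref{lem:segment} to each range $[\zeta_l,\min\{\zeta_{l+1},2^H\}]$ with $\zeta_l\le2^H$. Its condition on the length of the range holds for $l=0$ by the choice of $\zeta_1$, and for $l\ge1$ because $4^\zeta\le e^{2\zeta}$. For $l=0$ and $l=1$ we use all the weights.

For $l\ge2$, we keep only the weights with $\zeta_{l-1}<2^i\le\zeta_{l+1}$. Larger indices do not occur in the constraints of this range. If $2^i\le\zeta_{l-1}$ and $2^k\ge\zeta_l$, then
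\[
\zeta_1e^{2^i}\le\zeta_{l-1}e^{\zeta_{l-1}}\le4^{\zeta_{l-1}}\le2^k,
\]
so $\tau(2^i,2^k)\ge B_0$ by \eqref{eq:nojump}. The discarded weights thus contribute at most $\frac14$ to each constraint, and Lemma~\ref{lem:segment} applies. Each weight is used in at most four ranges, so the total cost is $O(B_0)$.
\end{proof}

Finally, $\Lambda=\Lambda'+\log8\le3\cdot2^H$. Lemmas~\ref{lem:cover} and~\ref{lem:round} give $V\le3V(2^H)\lesssim\mathsf T$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:interactive}}

Take any valid protocol with time $\mathsf T$, and let $4\le J\le\Lambda'$. Fix $j$ and the coins. The inputs consistent with a partial transcript form a product set over the clients. Let $\ell_n$ be the conditional mean of $L(X_{nj})$ under $\Prob_\emptyset$, given that transcript. Then $e^{Z_r}=\prod_n\ell_n$, and each round changes only the factor of the speaker.

Stop as soon as $Z_r\ge J$ or some $\ell_n$ leaves $[e^{-J},e^J]$. Let $\Pi$ be the law of the stopped transcript under $\Prob_j$. Let $\Pi_n$ be its law when $X_{nj}$ alone is drawn from $Q$ instead. Then $d\Pi/d\Pi_n=\ell_n$. Put $D_n:=D_J(\Pi\|\Pi_n)$.

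\emph{The divergences are large.} Outside $[e^{-J},e^J]$ we have $f_J(\ell)\gtrsim J\ell$, so
\[
J\,\Pi\big(\ell_n\notin[e^{-J},e^J]\big)\lesssim D_n.
\]
Let $Y:=\sum_n\min\{\log\ell_n,J\}$, evaluated at the end of the stopped transcript. By \eqref{eq:drift}, $\E_jY\le\sum_nD_n$. If no factor exceeds $e^J$, then $Y$ is the last value of $Z_r$. Otherwise, only the factor of the last speaker exceeds $e^J$, and $Y$ is at least the preceding value of $Z_r$. Therefore
\[
Y\ge\min_rZ_r+J\one\{\text{stop with every }\ell_n\in[e^{-J},e^J]\}.
\]
The first bound in \eqref{eq:evidence} also holds for fixed coins. Combining these inequalities gives
\begin{equation}
J\,\Prob_j(\text{stop})\le1+O\Big(\sum_nD_n\Big).\label{eq:large}
\end{equation}

\emph{The divergences cost time.} The laws $\Pi$ and $\Pi_n$ are the outputs of one channel with input $X_{nj}$. Let $I_n'$ be its information under $Q$, and let $\pi_n$ be the probability that client $n$ speaks in the stopped transcript. That event is independent of $X_{nj}$ and is determined by the output. Off the event, the output does not depend on $X_{nj}$. Applying Lemma~\ref{lem:dominate} conditionally on the event gives
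\[
D_n\lesssim\frac J{\tau(2J,J)}\big(c\pi_n+t\,de^{-2J}I_n'\big).
\]

Let $I_{nj}^\emptyset$ be the information between $X_{nj}$ and the full transcript under $\Prob_\emptyset$. Expand $I_n'$ and $I_{nj}^\emptyset$ by the chain rule. Given a partial transcript, the clients' data are independent, so only rounds in which $n$ speaks contribute. The conditional law of client $n$'s data is the same in the two experiments, and so is the conditional information of its next message. Before stopping, the probability of a partial transcript under $\Pi_n$ is $e^{Z_r}/\ell_n\le e^{2J}$ times its probability under $\Prob_\emptyset$. Hence $I_n'\le e^{2J}I_{nj}^\emptyset$.

By independence, $\sum_{n,j}I_{nj}^\emptyset$ is at most the expected number of bits under $\Prob_\emptyset$. Also, $\sum_n\pi_n$ is at most the expected number of distinct clients selected under $\Prob_j$. Average \eqref{eq:large} over $j$ and the coins, and use \eqref{eq:evidence}. We obtain
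\[
J/4\le J/2-1\lesssim J\,\mathsf T/\tau(2J,J),
\]
which is the first inequality of the theorem.

For the second, reach depth $8$ with two stages of stride $4$, at cost at most $2e^8\tau(8,4)$. For $J=4,8,\dots,2^H$, go from depth $2J$ to depth $4J$ with two stages of stride $J$, at cost at most $2\tau(2J,J)$. This reaches depth $4\cdot2^H\ge\Lambda$ in $O(\log\Lambda)$ stages. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:myopic}}

The myopic schedule is a schedule, so $V\le G$. The first stage of any schedule costs at least $\tau(0,1)$, so $G\le(\Lambda+1)\tau(0,1)\le(\Lambda+1)V$.

(a) Take a schedule of cost at most $2V$, and consider one of its stages $(z,J)$. If $J\ge J_0$, apply \eqref{eq:divide} with $J'=J_0$. Its last term is at most $1/(4V)\le1/(2\tau(z,J))$, so
\[
\tau(z,J)\ge\frac{J}{2J_0}\,\tau(z,1).
\]
If $J<J_0$, the same bound holds by monotonicity. Summing over the stages gives $\int_0^\Lambda\tau(z,1)\,dz\le4J_0V$. By Lemma~\ref{lem:basic}, $G$ is at most $1+e$ times this integral.

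(b) Here $L=\sqrt d\,\one\{X=1\}$, so $\rho_B=d^{-1/2}$ for every $B$, and $td\rho_B=c$. Lemma~\ref{lem:basic} and Lemma~\ref{lem:bits}, with $B$ large, give
\[
\tau(z,J)\gtrsim c\,(1+Je^{-z})\qquad(J\ge1).
\]
For $J\le\frac12\log d$, the rule $\{X=1\}$ has $\nu\asymp1$ and attains this bound up to a constant. Hence $G\asymp c\log d$. Equal strides $J$ cost $\gtrsim c\,(J+\Lambda/J)\gtrsim c\sqrt{\log d}$.

The strides $J=\min\{e^z,\frac12\log d\}$ reach depth $\Lambda=\log d$ in $O(\log^*d)$ stages of cost $O(c)$ each. Conversely, a stage of cost $xc$ has $x\ge\frac12$ and leads from depth $z$ to depth at most $z+O(xe^z)$. It raises the iterated logarithm of the depth by $O(x)$. Thus $V\asymp c\log^*d$. Since $t\log^2d\lesssim c$, Theorem~\ref{thm:main} gives $\OPT_{\rm seq}\asymp V$. \hfill$\square$

\end{document}
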